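# The sharp interface limit of the controlled crystalline Allen-Cahn equation and of its time discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let the interface thickness $\varepsilon$ tend to zero in the Allen-Cahn equation with the quartic potential and a distributed control $u$. The anisotropy is an arbitrary norm and may be crystalline, and the dimension $d\ge2$ is arbitrary. Suppose that the initial energies and the costs $\varepsilon^{-1}\|u\|_{L^2}^2$ are bounded. Then, in the interior of the domain, a subsequence of the energy densities converges to an evolving rectifiable hypersurface with integer multiplicity and square integrable generalized curvature. The phase boundary moves by this curvature and the limit of the controls. Brakke's inequality holds up to a defect which is paid for by the control. Without control the limit is an integral crystalline Brakke flow. The same holds for the implicit Euler scheme with step size $o(\varepsilon^2)$. Neither convergence of the energies nor non-fattening is assumed. For growth out of a pure phase, with a target well inside the domain and a sufficiently long time horizon, we also identify the limit of the optimal control problem.

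**Key words.** Allen-Cahn equation, crystalline anisotropy, optimal control, implicit discretization, sharp interface limit, Brakke flow

**AMS subject classification.** 35K59, 49J20, 49Q20, 53E10, 65M12

## 1 The optimization problem

The crystals whose growth one would like to steer often have flat facets. Their surface tension is then modeled by a *crystalline* norm $\gamma$, that is, a norm with polyhedral unit ball. A phase-field model replaces the surface by a layer of thickness $\varepsilon$, across which an order parameter $y$ passes from $-1$ to $1$. The surface energy becomes

$$
\mathcal E_\varepsilon(y):=\int_\Omega e_\varepsilon(y),\qquad e_\varepsilon(y):=\varepsilon A(\nabla y)+\frac{\psi(y)}{\varepsilon},\qquad A:=\tfrac12\gamma^2,\quad \psi(s):=\tfrac14(1-s^2)^2. \tag{1}
$$

Blank and Meisinger [7] analyze the optimal control of the gradient flow of such energies, and its implicit time discretization, for fixed $\varepsilon$. We ask what the controlled phase field says about the crystal as $\varepsilon\to0$.

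The setting is the following. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and $Q:=[0,T]\times\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ products and norms, and put $\mathcal E_\varepsilon=\infty$ outside $H^1\cap L^4$. For $y$ of finite energy, $w\in\partial\mathcal E_\varepsilon(y)$ means that $w\in L^2(\Omega)$ and

$$
\mathcal E_\varepsilon(\eta)\ge\mathcal E_\varepsilon(y)+(w,\eta-y)-\tfrac1{2\varepsilon}\|\eta-y\|^2\qquad\forall\eta\in L^2(\Omega). \tag{2}
$$

Formally $w=-\varepsilon\operatorname{div}A'(\nabla y)+\varepsilon^{-1}\psi'(y)$, with the natural boundary condition. Given $y_\Omega\in L^2(\Omega)$, $\lambda>0$ and an initial state $y_0$ of finite energy, one minimizes

$$
J_\varepsilon(y,u):=\frac12\|y(T)-y_\Omega\|^2+\frac{\lambda}{2\varepsilon}\|u\|^2_{L^2(Q)} \tag{3}
$$

subject to

$$
\varepsilon\dot y+w=u,\qquad w\in\partial\mathcal E_\varepsilon(y),\qquad y(0)=y_0. \tag{4}
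$$

The weight $\varepsilon^{-1}$ is that of the Allen-Cahn action [26]. It makes the cost of moving an interface of order one.

We read (4) in two ways. In the *time-continuous* case $\dot y=\partial_ty$, and we put $\tau:=0$. In the *time-discretized* case $y,w,u$ take constant values $y_j,w_j,u_j$ on the intervals $(t_{j-1},t_j]$, $j=1,\dots,N$, of lengths $\tau_j$. There $\dot y:=(y_j-y_{j-1})/\tau_j$, and $\tau:=\max_j\tau_j<\varepsilon^2$. In both cases (4) has a unique solution, because $\mathcal E_\varepsilon+\frac1{2\varepsilon}\|\cdot\|^2$ is convex and lower semicontinuous [9].

**Assumptions 1.1.** The parameter $\varepsilon$ runs through a sequence tending to $0$. The norms $\gamma_\varepsilon$ converge locally uniformly to a norm $\gamma$. The pair $(y_\varepsilon,u_\varepsilon)$ solves (4) for the norm $\gamma_\varepsilon$, and

$$
\tau/\varepsilon^2\to0,\qquad \sup_\varepsilon\big(\mathcal E_\varepsilon(y_\varepsilon(0))+\varepsilon^{-1}\|u_\varepsilon\|^2\big)<\infty .
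$$

One may take $\gamma_\varepsilon=\gamma$ crystalline. One may also use the smoothed norms of [5] and remove the smoothing at any rate. If the initial energies are bounded, optimal controls satisfy the cost bound, by comparison with $u=0$.

A crystalline surface energy is not differentiable, so the limit has to record a Cahn-Hoffman vector along with the normal. Let $\gamma^\circ$ be the dual norm, let $W_R:=\{\gamma^\circ<R\}$ be the Wulff shape, and let $c_0:=\int_{-1}^1\sqrt{2\psi}$. Put

$$
\partial\gamma(\nu):=\{n:\gamma^\circ(n)\le1,\ n\cdot\nu=\gamma(\nu)\},\qquad \mathcal N:=\{(p,n):\gamma(p)=\gamma^\circ(n)=p\cdot n=1\}.
$$

**Definition 1.2.** A *$\gamma$-varifold* in an open set $U$ is a Radon measure $V=\pi_x(dp,dn)\,\mu(dx)$ on $U\times\mathcal N$, where the $\pi_x$ are probability measures. We call $\mu$ its weight and write $\langle f\rangle:=\int f\,d\pi_x$. It is *integral* if

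$$
\mu=c_0\,\theta\,\gamma(\nu)\,\mathcal H^{d-1}\llcorner M
$$

for a countably $(d-1)$-rectifiable set $M$ with unit normal $\nu$ and an integer-valued $\theta$. A function $h\in L^2(V)$ is a *curvature* of $V$ if

$$
\int(\operatorname{div}X-p\cdot DX\,n)\,dV=-\int h\,p\cdot X\,dV\qquad\forall X\in C^1_c(U;\mathbb R^d). \tag{5}
$$

The curvature vector $\mathbf h:=\langle hp\rangle$ is determined by $V$. If $\gamma$ is $C^1$ away from the origin, then $n=\gamma'(p)$ and the left side of (5) is the usual anisotropic first variation. For any norm, $\partial W_R$ with its inner normal and $n=-x/R$ has curvature $(d-1)/R$. The measures $\pi_x$ allow for the infinitesimal corrugations which are typical of crystalline problems [33].

We prove under Assumptions 1.1 that the diffuse interfaces converge, along a subsequence and inside $\Omega$, to integral $\gamma$-varifolds moving by curvature and a square integrable forcing (Theorem 3.2). In particular, an integral Brakke flow exists for every norm and every initial set of finite perimeter. We then determine the limit of (3)-(4) when $y_0=-1$, the target lies in $W_R$ with $W_{2R}\subset\Omega$, and $T>R^2/(2d-2)$ (Theorem 4.1). For this last result the time steps, if there are any, are equidistant.

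For the Euclidean norm, convergence to an integral Brakke flow is due to Ilmanen [25] and Tonegawa [34], see also [24]. Square integrable forcing was treated for $d\le3$ in [29, 30, 31]. The underlying compactness theorem was recently extended to all dimensions by Freguglia and Inversi [20].

For other norms there is no monotonicity formula. The comparison principle gives convergence of the phases for smooth norms [1], and also results for nonsmooth ones [6, 22]. It is the basis of the level set theory of crystalline flow as well [10, 23]. But it does not describe the limit of the energy, and it is not suited to controls bounded only in $L^2$. The variational result [27] assumes convergence of the energies. De Rosa and Pigati [17] obtain integral limits for critical points of bounded Morse index and smooth elliptic anisotropies.

The closest work on crystalline motion is that of Antonini, De Rosa, Morini and Stuvard [3], who use elliptic regularization for non-fattening initial sets. They obtain unit density Brakke flows for strictly convex $C^1$ norms. For crystalline norms they obtain a transport and dissipation balance, in which no curvature is identified. As they point out, crystalline norms lie outside the existing theory of anisotropic varifolds. Even among $C^1$ norms, Allard's rectifiability theorem requires strict convexity [13]. We know of no earlier rectifiability or integrality theorem for limits of the crystalline Allen-Cahn energy along solutions, with or without control.

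Three steps let us dispense with smoothness and strict convexity.

- We prove an integral form of Modica's inequality [12, 28] whose constant involves no derivative of the norm.
- We exclude diffuse energy by projecting along Cahn-Hoffman vectors. The only property of $\gamma$ needed here is that it is a norm. The use of projections comes from [15, 19], and the heat flow method from Gennaioli and Rindler [21], see also [14].
- Both $p$ and $n$ may keep oscillating in the limit, but they do so in mutually orthogonal directions. A single linear change of variables therefore makes both oscillations small. After this, integrality can be reached through Allard's constancy argument [2, 16].

Section 2 carries out these steps at a fixed time. Section 3 treats the state equations, and Section 4 the optimal controls.

## 2 Limit of the diffuse interfaces at a fixed time

We call a norm *regular* if $A\in C^2(\mathbb R^d\setminus\{0\})$ and $A''$ is positive definite. Every norm is a locally uniform limit of regular ones. In this section the norm in the equation is regular, while the limit norm is arbitrary. Constants depend on the norm only through a number $\Lambda$ with $\Lambda^{-1}|p|\le\gamma(p)\le\Lambda|p|$.

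Let $b(s):=(1-s^2)/\sqrt2$, so that $\psi=b^2/2$, and let $b^+:=\max\{b,0\}$. We write $b$ for $b(y)$ and $e$ for $e_\varepsilon(y)$, and put

$$
m:=\varepsilon\gamma(\nabla y),\qquad p:=\frac{\nabla y}{\gamma(\nabla y)},\qquad n:=\gamma'(\nabla y),\qquad z:=\varepsilon A'(\nabla y)=mn .
$$

The vectors $p,n$ are only used where $m>0$. Note that $e=(m^2+b^2)/(2\varepsilon)$. We consider $y\in H^1(U)$ with

$$
-\operatorname{div}z+\varepsilon^{-1}\psi'(y)=w\quad\text{in }U,\qquad \psi'(y),\,w\in L^2(U), \tag{6}
$$

and set $I(U):=\int_U(e+\varepsilon^{-1}w^2)$. *Rescaling by $\varrho$* means passing to $y(x_0+\varrho\,\cdot)$. This function solves (6) with $\varepsilon/\varrho$ and $\varrho w$. The two parts of $I$ are multiplied by $\varrho^{1-d}$ and $\varrho^{3-d}$.

**Lemma 2.1.** *Let $y$ solve (6) with $\varepsilon\le1$, let $U'\Subset U$ and $0\le\kappa\le\frac13$. The stress $S:=e\,\mathrm{Id}-\varepsilon^{-1}m^2p\otimes n$ has row-wise divergence*

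$$
\operatorname{div}S=w\nabla y. \tag{7}
$$

*Moreover, with $C=C(d,\Lambda,U',U)$,*

$$
\frac1\varepsilon\int_{U'\cap\{y^2>1-\kappa\}}\big(m^2+b^2+\psi'(y)^2\big)\le C(\kappa+\varepsilon^2)\,I(U), \tag{8}
$$

$$
\frac1\varepsilon\int_{U'}(m^2-b^2)^+\le C\sqrt\varepsilon\,I(U). \tag{9}
$$

*Proof.* The map $A'$ is Lipschitz and strongly monotone. Difference quotients give $y\in H^2_{\rm loc}$, hence $z,m\in H^1_{\rm loc}$, and (7) follows from the product rule.

Now rescale by $\varepsilon$ and put $I:=\varepsilon^{1-d}I(U)$. Then

$$
\operatorname{div}z=\psi'(y)-f,\qquad \int(m^2+b^2)\le2I,\qquad\int f^2\le\varepsilon^2I .
$$

We use finitely many nested cut-off functions $0\le\phi\le1$, fixed in the original variables. They satisfy $|\nabla\phi|+|\nabla^2\phi|\le C\varepsilon$.

Let $\ell(s):=s\max\{s^2-1,-\kappa\}$. Then $\ell\psi'\ge\ell^2$ everywhere. For $s^2<1-\kappa$ we have $\ell'=-\kappa$. For $s^2>1-\kappa$ we have $\ell=\psi'$, $\ell^2\ge b^2$ and $\ell'\ge\frac32s^2\ge1$. Test the equation with $\phi^2\ell(y)$, first truncating $\ell$. This gives

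$$
\int\phi^2(\ell'm^2+\ell^2)\le\int\phi\,\ell\,(\phi f-2z\cdot\nabla\phi)\le\frac12\int\phi^2\ell^2+C\varepsilon^2I .
$$

This proves (8), and also

$$
\int\phi^2\big(y^2m^2+\psi'(y)^2+(\operatorname{div}z)^2\big)\le CI. \tag{10}
$$

On $\{m>0\}$ let $B:=A''(\nabla y)$. Then $Bp=n$, $Dz=B\nabla^2y$ and $Dz\,n=B\nabla m$. Applying the symmetric matrix $B^{1/2}\nabla^2yB^{1/2}$ to the unit vector $B^{1/2}p$, we find

$$
\operatorname{tr}(Dz\,Dz)\ge\nabla m\cdot B\nabla m\ge(n\cdot\nabla m)^2. \tag{11}
$$

Let $R$ be either $m$ or $r:=(m-b^+)^+$. Put $\zeta:=R/m\in[0,1]$ and $Y:=\zeta z$, with $Y=0$ where $m=0$. The field $Y$ is a Lipschitz function of $(z,y)$. So it lies in $H^1_{\rm loc}$, and $DY=0$ a.e. on $\{R=0\}$. On $\{R>0\}$, (11) gives

$$
\operatorname{tr}(Dz\,DY)=\zeta\operatorname{tr}(Dz\,Dz)+m\nabla\zeta\cdot B\nabla m\ge\nabla R\cdot B\nabla m .
$$

We insert this in the identity $\int\operatorname{tr}(Dz\,D(\phi Y))=\int\operatorname{div}z\operatorname{div}(\phi Y)$. The cut-off term $\int\nabla\phi\cdot Dz\,Y$ contains $Dz$, for which we have no uniform bound, so we integrate it by parts once more. The result is

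$$
\int\phi\,\nabla R\cdot B\nabla m\le\int\operatorname{div}z\operatorname{div}(\phi Y)+(z\cdot\nabla\phi)\operatorname{div}Y+z\cdot\nabla^2\phi\,Y. \tag{12}
$$

For $R=m$, (10)-(12) give $\int\phi\,(n\cdot\nabla m)^2\le CI$. For $R=r$ it follows that

$$
\operatorname{div}Y=\zeta\operatorname{div}z+n\cdot\nabla r-\zeta\,n\cdot\nabla m
$$

satisfies $\int\phi\,(\operatorname{div}Y)^2\le CI$. We use (12) with $R=r$, substitute $\operatorname{div}z=\psi'(y)-f$ and integrate the $\psi'$ term by parts. We also test the equation with $\phi\,b'(y)\,r$. This yields

$$
\int\phi\,(\nabla r\cdot B\nabla m+\psi''mr)\le C\varepsilon I,\qquad\Big|\int\phi\,(b'z\cdot\nabla r+b''m^2r+b'\psi'r)\Big|\le C\varepsilon I .
$$

Both steps are justified by truncating $y$ and $r$. The term $m^2r$ converges monotonically, and the others are dominated thanks to (10).

Since $z=B\nabla y$ and $\psi''m-b''m^2-b'\psi'=(m-b)(2y^2+\sqrt2m)$, subtraction gives

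$$
\int\phi\,\Big[\nabla r\cdot B(\nabla m-b'\nabla y)+(m-b)(2y^2+\sqrt2m)\,r\Big]\le C\varepsilon I .
$$

We claim that the bracket is at least $r^2$. It vanishes a.e. on $\{r=0\}$. Where $r>0$ and $|y|<1$, its first term is $\nabla r\cdot B\nabla r\ge0$, and $2y^2+\sqrt2m\ge2y^2+\sqrt2b\ge1$. Where $r>0$ and $|y|\ge1$ we have $r=m$. There the first term is at least $-\frac12y^2m^2$ by (11), and the second is at least $2y^2m^2$.

Thus $\int\phi r^2\le C\varepsilon I$, and (9) follows from $(m^2-b^2)^+\le2mr$. ∎

The next lemma is a version of the vanishing mass theorem of [21]. We give a short proof, by heat flow as in that paper. Let $\Gamma_t$ denote the heat kernel on $\mathbb R^{d-1}$.

**Lemma 2.2.** *Let $\rho_k\ge0$, $a_k$ and $M_k$ be compactly supported integrable functions on $\mathbb R^{d-1}$, with $a_k$ scalar and $M_k$ valued in $\mathbb R^{d\times(d-1)}$. Assume for some $L\ge1$ that*

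1. *$|M_k|+|a_k|\le L\rho_k$ and $\|\rho_k\|_{L^1}+\|\operatorname{div}M_k\|_{L^1}\le L$,*
2. *$\Gamma_t*a_k\le L\,|(\Gamma_t*M_k)q|$ for all $t>0$ and all unit vectors $q$,*
3. *$\int\min\{\rho_k,1\}\to0$.*

*Then $\limsup_k\int a_k\le0$.*

*Proof.* We may assume $\rho_k\not\equiv0$. Let $\rho,a,M$ be the convolutions with $\Gamma_t$, and put $s:=\log\rho$, $P:=M/\rho$ and $G:=a/\rho$. Let $\mathcal L:=\partial_t-\Delta-2\nabla s\cdot\nabla$. Then

$$
(\partial_t-\Delta)(\rho f)=\rho\mathcal Lf,\qquad \mathcal LP=0,\qquad\mathcal LG=0,\qquad\mathcal Ls=-|\nabla s|^2 .
$$

For $t>0$, $\rho$ has Gaussian decay and the derivatives of $s,P,G$ grow at most polynomially. So we may integrate over $\mathbb R^{d-1}$. The choice $f=|P|^2+G^2$ gives

$$
\int_0^1\!\!\int\rho\,(|\nabla P|^2+|\nabla G|^2)\le L^3. \tag{13}
$$

Fix $\eta,\alpha\in(0,\frac12]$ and let $\varphi(s):=\eta\exp(\alpha s)/(1+\eta\exp(\alpha s))$. Then $0<\varphi'\le\alpha\min\{1,\exp(\alpha s)\}$ and $|\varphi''|\le\frac12\varphi'$. The choice $f=\varphi(s)(G-\eta)$ gives

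$$
-\frac{d}{dt}\int\varphi(s)(a-\eta\rho)=\int\rho\,\big[2\varphi'\nabla G\cdot\nabla s+(\varphi'+\varphi'')(G-\eta)|\nabla s|^2\big].
$$

By hypothesis 2, $(G-\eta)|\nabla s|^2\le-\frac\eta2|\nabla s|^2+C_\eta|P\nabla s|^2$. So the bracket is at most $C_\eta\varphi'(|\nabla G|^2+|P\nabla s|^2)$. From $P\nabla s=\rho^{-1}\operatorname{div}M-\operatorname{div}P$ we get

$$
|P\nabla s|^2\le|\operatorname{div}P|^2+2L\rho^{-1}|\operatorname{div}M|\,|\nabla s| .
$$

Jensen's inequality for the probability measure $\Gamma_t(x-x')\rho_k(x')\,dx'/\rho(x)$ shows that $\exp(t|\nabla s|^2)\le L(4\pi t)^{-(d-1)/2}/\rho$. Hence, for $t\le1$,

$$
\varphi'(s)|\nabla s|\le C\sqrt\alpha\;t^{-1/2}(1+|\log t|)^{1/2},
$$

which is integrable in $t$. At $t=1$ we have $\rho\le L$ and so $\varphi(s)\le L\eta$. Integrating in time and using (13), we obtain

$$
\int\varphi(\log\rho_k)(a_k-\eta\rho_k)\le C\eta+C_\eta\sqrt\alpha .
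$$

For every $K\ge1$,

$$
\int\rho_k\,(1-\varphi(\log\rho_k))\le K\int\min\{\rho_k,1\}+L\,(1-\varphi(\log K)).
$$

So the left side tends to $0$, and $\limsup\int a_k\le C\eta+C_\eta\sqrt\alpha$. Let first $\alpha\to0$ and then $\eta\to0$. ∎

The following facts describe how $p$ and $n$ can oscillate on a limit interface.

**Lemma 2.3.** *(a) Let $\varsigma$ be a rectifiable Radon measure of codimension one in an open subset of $\mathbb R^l$, with normal $\nu$. If $F$ is an $\mathbb R^l$-valued Radon measure and $\operatorname{div}F$ is a Radon measure, then $\frac{dF}{d\varsigma}\cdot\nu=0$ holds $\varsigma$-a.e.*

*(b) Let $\gamma$ be any norm, $\pi$ a nonnegative measure on $\mathcal N$ of mass at most one, and $\Pi:=\int p\otimes n\,d\pi$. Then $\dim\ker(\mathrm{Id}-\Pi)\le1$. If $\Pi\nu=\nu\ne0$, then $\pi$ has mass one, and for each $(p,n)\in\operatorname{spt}\pi$ there is a sign $\sigma$ with*

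$$
\sigma n\in\partial\gamma(\nu),\qquad\sigma p\cdot\xi=1\quad\forall\xi\in\partial\gamma(\nu). \tag{14}
$$

*Proof.* (a) At $\varsigma$-a.e. $x_0$, the measure $\varsigma$ has a tangent plane with positive density, and $x_0$ is a Lebesgue point of $dF/d\varsigma$. Moreover the singular part of $F$ has mass $o(\varrho^{l-1})$ in $B_\varrho(x_0)$, and $|\operatorname{div}F|(B_\varrho(x_0))=O(\varrho^{l-1})$. The blow-up of $F$ is therefore a positive multiple of $\frac{dF}{d\varsigma}(x_0)\,\mathcal H^{l-1}\llcorner\nu^\perp$ and is divergence free. This forces the claim.

(b) If $\Pi\nu=\nu\neq0$, then

$$
\gamma(\nu)=\gamma\Big(\int(n\cdot\nu)\,p\,d\pi\Big)\le\int|n\cdot\nu|\,d\pi\le\gamma(\nu).
$$

So $\pi$ has mass one, $n\cdot\nu=\sigma\gamma(\nu)$ with $\sigma=\pm1$ on its support, and $\int\sigma p\,d\pi=\nu/\gamma(\nu)$. For $\xi\in\partial\gamma(\nu)$ the function $\sigma p\cdot\xi\le1$ thus has mean one, which gives (14). A kernel of dimension at least two would contain a nonzero vector orthogonal to some $n$ from the support. We have just seen that this is impossible. ∎

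We also need the quantization of the energy in one dimension.

**Lemma 2.4.** *Let $v_k,P_k\in H^1(J_k)$ on bounded intervals $J_k$, with $|v_k|\le1$, $\|P_k\|\le C$ and*

$$
v_k'=P_k-\beta_k,\qquad P_k'=\psi'(v_k)-\alpha_k,\qquad\|\alpha_k\|+\|\beta_k\|\to0 .
$$

*If $|P_k|+b(v_k)\to0$ at both endpoints and $\int b(v_k)^2\to c_0\theta<\infty$, then $\theta$ is an integer.*

*Proof.* We omit $k$. The derivative $(P^2-b(v)^2)'=2(\psi'(v)\beta-P\alpha)$ tends to $0$ in $L^1$. So $P^2-b(v)^2\to0$ uniformly.

Fix $\kappa\in(0,\frac13]$ and let $c_\kappa:=\int_{\{s^2<1-\kappa\}}b(s)\,ds$. For large $k$, no component of $\{v^2<1-\kappa\}$ reaches an endpoint. On each component $P$ has a fixed sign, $|P|=(1+o(1))\,b(v)$ uniformly, and $|\int b(v)v'|$ equals $0$ or $c_\kappa$. Summing over the components, we find that the distance of $\int_{\{v^2<1-\kappa\}}b(v)^2$ from $c_\kappa\mathbb Z$ tends to $0$.

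With $\ell$ as in Lemma 2.1, integrate

$$
(\ell(v)P)'=\ell'(v)P(P-\beta)+\ell(v)(\psi'(v)-\alpha).
$$

This gives $\int_{\{v^2\ge1-\kappa\}}b(v)^2\le\int\ell(v)\psi'(v)\le C\kappa+o(1)$. Hence $\operatorname{dist}(c_0\theta,c_\kappa\mathbb Z)\le C\kappa$, and we let $\kappa\to0$. ∎

For a solution of (6), let $V_\varepsilon$ be the image of $\varepsilon^{-1}m^2dx$ under $x\mapsto(x,p,n)$. Measures converge in duality with compactly supported continuous functions. Suppose that $V_\varepsilon\to V$ and that $\varepsilon^{-1}\|f_\varepsilon\|^2$ is bounded. By the Cauchy-Schwarz inequality there is, along a subsequence, a function $[f]\in L^2(V)$ with

$$
\int\phi(x,p,n)\frac{f_\varepsilon m}{\varepsilon}\to\int\phi\,[f]\,dV,\qquad\int\eta\,[f]^2dV\le\liminf\int\eta\,\frac{f_\varepsilon^2}{\varepsilon} \tag{15}
$$

for all compactly supported continuous $\phi$ and $\eta=\eta(x)\ge0$. It depends linearly on the sequence $(f_\varepsilon)$.

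**Theorem 2.5.** *Let $\varepsilon\to0$ and let regular norms $\gamma_\varepsilon$ converge to an arbitrary norm $\gamma$. Let $y_\varepsilon$ solve (6) for $\gamma_\varepsilon$, with $I(U)$ bounded. Then $\varepsilon^{-1}(m^2-b^2)\to0$ in $L^1_{\rm loc}(U)$. Along a subsequence, $V_\varepsilon$ converges to an integral $\gamma$-varifold with weight $\mu=\lim e\,dx$ and curvature $h=[w]$.*

*Proof.* Pass to a subsequence with $e\,dx\to\mu$, $\varepsilon^{-1}w^2dx\to\varsigma$ and $V_\varepsilon\to V$. By (9), the marginal of $V$ on $U$ is at most $\mu$. So $V=\pi_x\,\mu(dx)$ with measures $\pi_x$ on $\mathcal N$ of mass at most one. The stresses converge to $(\mathrm{Id}-\Pi)\mu$, where $\Pi:=\int p\otimes n\,d\pi_x$. By (7), the divergence of this limit is a finite measure.

*Step 1: the upper $(d-1)$-density of $\mu$ is positive $\mu$-a.e.* For balls centered at $\mu$-a.e. $x_0$,

$$
\limsup_{\varrho\to0}\frac{\varsigma(\bar B_\varrho)}{\mu(\bar B_\varrho)}<\infty,\qquad\liminf_{\varrho\to0}\frac{\mu(B_{4\varrho})}{\mu(B_\varrho)}<\infty .
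$$

The first property is Besicovitch's theorem. Where the second fails we have $\mu(B_\varrho)=o(\varrho^d)$, and this happens only on a $\mu$-null set.

Suppose that the upper density vanishes at such a point. Rescale by radii along which the second ratio is bounded, and take a diagonal sequence. We obtain solutions of (6) in $B_3$ and numbers $\omega>0$ with

$$
\varepsilon\to0,\qquad\omega\to0,\qquad\int_{B_1}e\ge\omega,\qquad I(B_3)\le C\omega .
$$

Fix a cut-off function $\phi\in C_c^\infty(B_2)$ with $\phi=1$ on $B_1$. Choose a finite set of nonzero vectors $\zeta$ such that, for small $\varepsilon$, the sets $\Sigma_\zeta:=\{m>0,\ \gamma_\varepsilon^\circ(n-\zeta)\le\frac12\}$ cover $\{m>0\}$.

Fix $\zeta$ and let $q\perp\zeta$. Then $|n\cdot q|\le\gamma_\varepsilon(q)$ everywhere, and $|n\cdot q|\le\frac12\gamma_\varepsilon(q)$ on $\Sigma_\zeta$. For every bounded weight $\eta\ge0$, the triangle inequality gives

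$$
\gamma_\varepsilon\Big(\int\eta\,Sq\Big)\ge\gamma_\varepsilon(q)\int\eta\,a,\qquad a:=\frac{b^2-m^2+m^2\mathbf 1_{\Sigma_\zeta}}{2\varepsilon}. \tag{16}
$$

We apply Lemma 2.2 on $\zeta^\perp$ to the integrals of $\phi e/\omega$, $\phi a/\omega$ and $\phi S|_{\zeta^\perp}/\omega$ along the lines parallel to $\zeta$. Hypothesis 1 follows from (7), and hypothesis 2 from (16).

For hypothesis 3, fix $\kappa\in(0,\frac13]$ and consider the lines which meet $B_2\cap\{y^2\le1-\kappa\}$. Almost every such line carries energy at least $c(\kappa)>0$ in $B_3$. Indeed, on a unit segment starting at a point of this set, either $y^2\le1-\kappa/2$ throughout, or $y^2$ passes from $1-\kappa$ to $1-\kappa/2$. In the first case we use $e\ge\psi(y)/\varepsilon$, and in the second $e\ge\Lambda^{-1}|b||\nabla y|$. So these lines project onto a set of measure at most $C\omega/c(\kappa)\to0$. By (8), the other lines contribute at most $C\kappa+o(1)$ to $\int\phi e/\omega$. As $\kappa$ is arbitrary, hypothesis 3 holds.

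Lemma 2.2 and (9) now give

$$
\frac1{\omega\varepsilon}\int\phi\,\big(|b^2-m^2|+m^2\mathbf 1_{\Sigma_\zeta}\big)\to0 .
$$

Summing over $\zeta$ yields $\int\phi e=o(\omega)$, a contradiction.

*Step 2: rectifiability and equipartition.* We use the following result [4, Proposition 3.1]. Suppose a finite matrix-valued measure on $\mathbb R^d$ has a finite measure as its divergence, and its polar has rank at least $l$ almost everywhere. Then its restriction to the set of points of positive upper $l$-density is an $l$-rectifiable measure.

By Lemma 2.3(b), this applies with $l=d-1$ to cut-offs of $(\mathrm{Id}-\Pi)\mu$. The total variation of $(\mathrm{Id}-\Pi)\mu$ is comparable to $\mu$, since $\operatorname{tr}\Pi\le1$. With Step 1 we obtain $\mu=c_0\theta\gamma(\nu)\mathcal H^{d-1}\llcorner M$ for a rectifiable set $M$ and a real function $\theta>0$.

Lemma 2.3(a), applied to the rows, gives $\Pi\nu=\nu$. So $\pi_x$ is a probability measure satisfying (14) for $\mu$-a.e. $x$. In particular $\varepsilon^{-1}(m^2-b^2)\to0$ in the sense of measures, and by (9) also in $L^1_{\rm loc}$. Since we could have started from any subsequence, this holds for the whole sequence. Equation (5) with $h=[w]$ is the limit of (7).

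*Step 3: removal of the oscillations.* For $\mu$-a.e. $x_0$, the measure $\mu$ has a tangent plane at $x_0$, the point is a Lebesgue point of $x\mapsto\pi_x$ in the weak topology, and $\varsigma(B_\varrho(x_0))=O(\varrho^{d-1})$. Fix such a point, and let $\theta,\nu,\pi$ be the values there. Rescaling and a diagonal choice give solutions of (6) on balls exhausting $\mathbb R^d$, with $\varepsilon\to0$,

$$
V_\varepsilon\to c_0\theta\gamma(\nu)\,(\mathcal H^{d-1}\llcorner\nu^\perp)\otimes\pi,
$$

and

$$
\varepsilon^{-1}\big[w^2+|m^2-b^2|+(m^2+b^2+\psi'(y)^2)\mathbf 1_{\{|y|>1\}}\big]\to0\quad\text{in }L^1_{\rm loc}. \tag{17}
$$

The last term is handled by (8) with $\kappa=0$.

Fix $\xi\in\partial\gamma(\nu)$ and let $H\subset\nu^\perp$ be the linear span of $\partial\gamma(\nu)-\xi$. By (14), on the support of $\pi$,

$$
\sigma n\in\xi+H,\qquad p\perp H,\qquad\sigma p\cdot\xi=1 .
$$

Choose a basis of $H$ and complete it to a basis of $\nu^\perp$. For $\delta>0$ let $L_\delta$ be the matrix whose columns are $\xi$, the basis vectors of $H$ multiplied by $\delta^{-1}$, and the remaining basis vectors multiplied by $\delta$.

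The substitution $x=L_\delta\tilde x$ replaces $p$ by $L_\delta^Tp$ and $n$ by $L_\delta^{-1}n$. It preserves $m$, the form of (6) and (7), and (17). On the support of $\pi$,

$$
\sigma L_\delta^Tp=(1,\,0,\,O(\delta)),\qquad\sigma L_\delta^{-1}n=(1,\,O(\delta),\,0).
$$

Since $x\cdot\nu=\gamma(\nu)\tilde x_1$, the limit of $e\,d\tilde x$ is $c_0\theta\,\mathcal H^{d-1}\llcorner\{\tilde x_1=0\}$ for every $\delta$.

We let $\delta\to0$ along another diagonal sequence and drop the tildes. Call a sequence $f_\varepsilon$ *negligible* if $\varepsilon^{-1}|f_\varepsilon|^2\to0$ in $L^1_{\rm loc}$. In addition to (6), (7) and (17) we then have, with $\mathbf e_1$ the first unit vector,

$$
e\,dx\to c_0\theta\,\mathcal H^{d-1}\llcorner\{x_1=0\},\qquad m\min_{\sigma=\pm1}\big(|p-\sigma\mathbf e_1|+|n-\sigma\mathbf e_1|\big)\ \text{is negligible}. \tag{18}
$$

The transformed norms may degenerate, but they are not used again.

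*Step 4: integrality.* Write $x=(x_1,x')$. Let $\phi\in C^\infty_c((-2,2)^d)$ be a cut-off function with $\phi=1$ on $(-1,1)^d$, and put $f_\varepsilon(x'):=\int\phi e\,dx_1$. By (18), $S_{ij}-e\,\delta_{ij}\to0$ in $L^1_{\rm loc}$ for $i\ge2$. So (7) gives

$$
\nabla'f_\varepsilon=\operatorname{div}'X_\varepsilon+k_\varepsilon,
$$

where $X_\varepsilon\to0$ in $L^1$, $k_\varepsilon$ is bounded in $L^1$, and all supports lie in a fixed cube.

We argue as in [2]. Let $\mathcal G$ be the fundamental solution of the Laplacian in $\mathbb R^{d-1}$. The functions $\nabla\mathcal G*k_\varepsilon$ are precompact in $L^1_{\rm loc}$. The differences $f_\varepsilon-\nabla\mathcal G*k_\varepsilon=\nabla^2\mathcal G*X_\varepsilon$ tend to $0$ as distributions. By the weak $L^1$ estimate of Calderón and Zygmund, applied to mollifications, they also tend to $0$ in measure. Hence $f_\varepsilon$ converges in measure to its distributional limit. In particular,

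$$
f_\varepsilon\to c_0\theta\quad\text{in measure on }(-1,1)^{d-1}. \tag{19}
$$

Let $\hat y$ be the truncation of $y$ to $[-1,1]$, and write $z=(z_1,z')$. By (17) and (18), the sequences $\varepsilon\nabla'\hat y$, $z'$, $z_1-\varepsilon\partial_1\hat y$ and $\psi'(y)-\psi'(\hat y)$ are negligible.

Let $v$ and $P$ be the mollifications of $\hat y$ and $z_1$ in the variable $x'$ at scale $\varepsilon$. Because $\varepsilon\nabla'\hat y$ is negligible and $\psi'$ is Lipschitz on $[-1,1]$, this mollification changes $\hat y$ and $\psi'(\hat y)$ only negligibly. The mollification of $\varepsilon\operatorname{div}'z'$ is negligible too. Therefore (6) gives

$$
\varepsilon\partial_1v=P-\beta,\qquad\varepsilon\partial_1P=\psi'(v)-\alpha
$$

with negligible $\alpha$ and $\beta$. Moreover $e-\varepsilon^{-1}b(v)^2\to0$ in $L^1_{\rm loc}$. The functions $e+\varepsilon^{-1}P^2$ are bounded in $L^1_{\rm loc}$ and tend to $0$ in $L^1_{\rm loc}(\{x_1\ne0\})$.

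By Fubini's theorem, Chebyshev's inequality and (19), we can choose points $x'_\varepsilon\in(-1,1)^{d-1}$ with $f_\varepsilon(x'_\varepsilon)\to c_0\theta$ and with the following property. The above bounds and convergences hold for the integrals over the segment $\{|x_1|<2,\ x'=x'_\varepsilon\}$, the last convergence on $\frac12<|x_1|<2$. Pass to the variable $x_1/\varepsilon$, and choose endpoints corresponding to $\frac12<\pm x_1<1$ at which $|P|+b(v)\to0$. Lemma 2.4 then shows that $\theta$ is an integer. ∎

**Remark 2.6.** By Lemma 2.3, every integral $\gamma$-varifold with a curvature satisfies (14). So $\xi:=\langle\sigma n\rangle\in\partial\gamma(\nu)$ is a Cahn-Hoffman field on $M$, and

$$
\langle p\otimes n\rangle=\frac{\nu}{\gamma(\nu)}\otimes\xi+\Big\langle\Big(\sigma p-\frac\nu{\gamma(\nu)}\Big)\otimes(\sigma n-\xi)\Big\rangle .
$$

The last term vanishes if $d=2$, if $\gamma$ is $C^1$ away from the origin, or if $\gamma$ is strictly convex. In each of these cases (14) forces one of its two factors to vanish. In general it is a tangential shear stress produced by corrugations.

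## 3 Limit of the time-discretized and of the time-continuous state equations

We first collect the energy estimates. From (4),

$$
w\dot y=\frac{u^2-\varepsilon^2\dot y^2-w^2}{2\varepsilon}=\frac{u^2-(\varepsilon\dot y-w)^2}{4\varepsilon}. \tag{20}
$$

Let $\tau\le\varepsilon^2/2$. In the discrete case use (2) with $\eta=y_{j-1}$, and in the continuous case use the chain rule [9, Lemme 3.3]. For every norm this gives

$$
\sup_t\mathcal E_\varepsilon(y(t))+\varepsilon\|\dot y\|^2+\varepsilon^{-1}\|w\|^2\le C\big(\mathcal E_\varepsilon(y_0)+\varepsilon^{-1}\|u\|^2\big). \tag{21}
$$

For a regular norm, $y$ is the weak solution constructed in [7, Section 2], and $\psi'(y)\in L^2(Q)$. So (6) holds at almost every time. For $\phi\in C^1([0,T]\times\bar\Omega)$ we then have

$$
\int_\Omega\phi e\,\Big|_{0}^{T}=\int_Qe\,\partial_t\phi-\dot y\,z\cdot\nabla\phi^-+\phi^-\Big(w\dot y+\frac{\tau}{2\varepsilon}\dot y^2-\Theta\Big),\qquad\Theta\ge0. \tag{22}
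$$

In the continuous case $\phi^-=\phi$ and $\Theta=0$. The identity then follows from the same chain rule, applied to the energy with a positive weight, and from linearity in $\phi$. In the discrete case $\phi^-:=\phi(t_{j-1})$ on $(t_{j-1},t_j]$, and

$$
\Theta:=\frac{e_\varepsilon(y_{j-1})-e_\varepsilon(y_j)}{\tau_j}+z_j\cdot\nabla\dot y+\frac{\psi'(y_j)}{\varepsilon}\dot y+\frac\tau{2\varepsilon}\dot y^2 .
$$

This is nonnegative because $A$ is convex and $\psi''\ge-1$. One obtains (22) by testing (6) with $\phi^-\dot y$ and summing by parts. Under Assumptions 1.1, (21) shows that $\frac\tau\varepsilon\|\dot y\|^2\to0$.

The next lemma reduces everything to regular norms.

**Lemma 3.1.** *Fix $\varepsilon$, $y_0$, a norm $\gamma$ and, in the discrete case, a grid with $\tau\le\varepsilon^2/2$. Let $y$ and $\tilde y$ solve (4) with the same control for the norms $\gamma$ and $\tilde\gamma$. As $\tilde\gamma\to\gamma$, we have $\sup_t\|\tilde y(t)-y(t)\|\to0$, uniformly for $u$ in bounded sets. For fixed $u$, moreover, $\nabla\tilde y\rightharpoonup\nabla y$ in $L^2(Q)$, and the energy densities converge as measures on $\bar Q$.*

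*Proof.* Let $|\tilde A-A|\le\delta A$ with $\delta\le\frac12$. Adding the two inequalities (2) and using (21) gives

$$
(w-\tilde w,y-\tilde y)\ge-\varepsilon^{-1}\|y-\tilde y\|^2-C\delta .
$$

Gronwall's lemma, or induction over the time steps, yields the first claim. The weak convergence of the gradients then follows from (21).

Integrate (2) for $\tilde y$ with $\eta=y$ in time. This gives $\limsup\int_Q\tilde e\le\int_Qe$. On the other hand, $\liminf\int_Q\phi\tilde e\ge\int_Q\phi e$ for continuous $\phi\ge0$, by weak lower semicontinuity. Applying this to $\phi$ and to $\max\phi-\phi$ proves the last claim. ∎

We come to the main result.

**Theorem 3.2.** *Let Assumptions 1.1 hold. Then there are a subsequence and*

- *a phase $\chi\in C^{1/2}([0,T];L^1(\Omega;\{0,1\}))$,*
- *$\gamma$-varifolds $V_t$ in $\Omega$ with weights $\mu_t$, for which we put $V:=V_t\,dt$ and $\mu:=\mu_t\,dt$,*
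- *functions $g,h\in L^2(V)$, for which we put $v:=g-h$, $\mathbf g:=\langle gp\rangle$ and $\mathbf h:=\langle hp\rangle$,*
- *finite nonnegative measures $\mu^0$ on $\Omega$ and $\mathfrak d$ on $Q$,*

*with the following properties.*

*(i) $y_\varepsilon(t)\to2\chi(t)-1$ in $L^2(\Omega)$ uniformly in $t$, and $e_\varepsilon(y_\varepsilon(0))\to\mu^0$. As measures on $Q$,*

$$
e_\varepsilon(y_\varepsilon)\to\mu,\qquad u_\varepsilon\nabla y_\varepsilon\to\mathbf g\,\mu,\qquad\varepsilon^{-1}u_\varepsilon^2\to\langle g^2\rangle\mu+4\mathfrak d .
$$

*(ii) For a.e. $t$, $V_t$ is integral, $h(t)$ is a curvature of $V_t$, and $c_0\nabla\chi(t)=\langle p\rangle\mu_t$.*

*(iii) With $\nu:=\nabla\chi/|\nabla\chi|$ and any choice of $\xi\in\partial\gamma(\nu)$,*

$$
\partial_t\chi=\gamma(\nu)\;\xi\cdot(\mathbf g-\mathbf h)\,|\nabla\chi|\qquad\text{in }(0,T)\times\Omega .
$$

*(iv) For all nonnegative $\phi\in C_c^1([0,T)\times\Omega)$,*

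$$
0\le\int\phi(0)\,d\mu^0+\int\big(\partial_t\phi-v\,n\cdot\nabla\phi+\phi\,hv\big)\,dV+\int\phi\,d\mathfrak d .
$$

*Proof.* By Lemma 3.1 we can replace each $\gamma_\varepsilon$ by a regular norm so close to it that none of the limits in (i) is affected. So let $\gamma_\varepsilon$ be regular. We pass to subsequences without relabeling.

*The interfaces.* The choice $\phi=1$ in (22) shows that $\Theta$ is bounded in $L^1(Q)$. The identity also holds on subintervals, with grid points as endpoints in the discrete case. Hence $t\mapsto\int\phi e$ is bounded in $BV(0,T)$ for each $\phi\in C_c^1(\Omega)$. By Helly's theorem and density, $e(t)\,dx\to\mu_t$ for every $t$. By (21) and Fatou's lemma, $\liminf\varepsilon^{-1}\|w(t)\|^2<\infty$ for a.e. $t$. For these $t$, Theorem 2.5 shows that $\mu_t$ is the weight of an integral $\gamma$-varifold.

Let $U'\Subset\Omega$ and $K>0$. The integral $\varepsilon^{-1}\int_{U'}|m^2-b^2|$ tends to $0$ uniformly over the times with $\varepsilon^{-1}\|w(t)\|^2\le K$. Otherwise a sequence of such times would contradict Theorem 2.5. The remaining times have measure at most $C/K$, and the energy is bounded. Using also (8) with $\kappa=0$, we obtain

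$$
\frac1\varepsilon\int_0^T\!\!\int_{U'}|m^2-b^2|+(m-b^+)^2\to0. \tag{23}
$$

Let $V$ be the limit of $V_\varepsilon(t)\,dt$. By (23) its marginal on $Q$ is $\mu$, so $V=V_t\,dt$ with weights $\mu_t$. Using (15) in space-time, define $h:=[w]$ and $g:=[u]$. Then $v=[\varepsilon\dot y]$. The last limit in (i) defines $\mathfrak d$, which is nonnegative by (15). The limit of $u\nabla y=\varepsilon^{-1}um\,p$ is $\mathbf g\mu$. Finally, test (7) with products of a function of $t$ and a field from a countable dense set. This gives (5) for a.e. $t$.

*The phase.* Let $\Phi(s):=\int_{-1}^sb^+$. Since $\gamma_\varepsilon(\nabla\Phi(y))\le e$, the functions $\Phi(y(t))$ are bounded in $BV(\Omega)$. The time derivative, or difference quotient, of $\Phi(y)$ is $b^+\dot y+O(\tau\dot y^2)$. So (21) gives

$$
\|\Phi(y(t))-\Phi(y(s))\|_{L^1}\le C(|t-s|+\tau)^{1/2}+C\tau/\varepsilon .
$$

By the Arzelà-Ascoli argument, $\Phi(y(t))\to c_0\chi(t)$ in $L^1$, uniformly in $t$, with $\chi\in C^{1/2}([0,T];L^1)$. We have $\int\psi(y(t))\le C\varepsilon$ and $|y+1-2\Phi(y)/c_0|^2\le C\psi(y)$. Hence $\chi$ takes values in $\{0,1\}$, and (i) is proved. By (23) we may replace $b^+$ by $m$ in the derivatives of $\Phi(y)$. This gives

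$$
c_0\nabla\chi=\langle p\rangle\mu,\qquad c_0\,\partial_t\chi=\langle v\rangle\mu, \tag{24}
$$

and completes the proof of (ii).

*The inequality.* Insert the second form of (20) in (22) and drop $\Theta$. By (15), $\dot y\,z\to\langle vn\rangle\mu$ and

$$
\limsup\int_Q\phi\,\frac{u^2-(\varepsilon\dot y-w)^2}{4\varepsilon}\le\int\phi\,\frac{g^2-(v-h)^2}{4}\,dV+\int\phi\,d\mathfrak d .
$$

Since $g^2-(v-h)^2=4hv$, this is (iv).

*The law of motion.* By (iv), the distribution $\partial_t\mu-\operatorname{div}(\langle vn\rangle\mu)$ is bounded above by a measure. It is therefore a Radon measure on $(0,T)\times\Omega$. By (24), $\{\chi=1\}$ has finite perimeter in space-time, and $\varsigma:=|(\partial_t\chi,\nabla\chi)|\ll\mu$. So $d\mu/d\varsigma>0$ holds $\varsigma$-a.e. Lemma 2.3(a) with $F=(1,-\langle vn\rangle)\mu$ gives

$$
\partial_t\chi=\langle vn\rangle\cdot\nabla\chi .
$$

For a.e. $t$, the vector $\nu$ is normal to the rectifiable set carrying $\mu_t$ at $|\nabla\chi(t)|$-a.e. point. There (14) holds by Remark 2.6, and it gives $n\cdot\nu=\sigma\gamma(\nu)=\gamma(\nu)\,p\cdot\xi$. This proves (iii). ∎

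We call $(V_t,\chi)$ an *integral Brakke flow with initial measure $\mu^0$* if (ii)-(iv) hold with $g=0$ and $\mathfrak d=0$. The integrand in (iv) is then Brakke's expression $\partial_t\phi+h\,n\cdot\nabla\phi-\phi h^2$. Property (iii) ties the phase to the flow, as in [32].

**Remark 3.3.** If $\varepsilon^{-1}\|u_\varepsilon\|^2\to0$, then (i) shows that the limit is an integral Brakke flow. Let $E_0\subset\Omega$ have finite perimeter. Take $u_\varepsilon=0$, and as initial states a recovery sequence for $E_0$ [8]. For every norm we obtain an integral Brakke flow in $\Omega$ with $\chi(0)=\mathbf 1_{E_0}$ and $\mu^0=c_0\gamma(\nu)\mathcal H^{d-1}\llcorner(\partial^*E_0\cap\Omega)$.

In the controlled case $\mathfrak d$ allows new interface to be created. By (i), each unit of such energy costs at least four units of $\varepsilon^{-1}\|u\|^2$, as in the isotropic theory [26, 29].

## 4 Limit of the optimal controls in the time-discretized and in the continuous setting

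For initial states of bounded energy and any target, Theorem 3.2 applies to optimal controls. Along the subsequence it gives

$$
\liminf J_\varepsilon(y_\varepsilon,u_\varepsilon)\ge\frac12\|2\chi(T)-1-y_\Omega\|^2+\frac\lambda2\int g^2\,dV+2\lambda\,\mathfrak d(Q).
$$

For growth out of a pure phase we can identify the limit. We use the time reversal of gradient flows, which is familiar from large deviation theory [18, 26]. Let $P_\gamma(E):=\int_{\partial^*E\cap\Omega}\gamma(\nu)\,d\mathcal H^{d-1}$. For a measurable target shape $D$ put

$$
J_0(E):=2|E\,\triangle\,D|+2\lambda c_0P_\gamma(E),\qquad E\subset\Omega .
$$

This is an anisotropic form of the geometric $L^1$-total variation problem of [11].

**Theorem 4.1.** *Let the norms $\gamma_\varepsilon$ converge to a norm $\gamma$. In the discrete case let the steps be equidistant with $\tau/\varepsilon^2\to0$. Let $y_0=-1$ and $y_\Omega=2\cdot\mathbf 1_D-1$, where*

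$$
D\subset W_R,\qquad W_{2R}\subset\Omega,\qquad T>\frac{R^2}{2(d-1)} .
$$

*Then $\inf J_\varepsilon\to\min J_0$.*

*If $(y_\varepsilon,u_\varepsilon)$ solves (4) and $J_\varepsilon(y_\varepsilon,u_\varepsilon)-\inf J_\varepsilon\to0$, then a subsequence has a limit as in Theorem 3.2 with the following properties.*

1. *$\chi(T)=\mathbf 1_E$ for a minimizer $E$ of $J_0$.*
2. *$g=2h$.*
3. *$(V_{T-t},\chi(T-t))$ is an integral Brakke flow with initial measure $c_0\gamma(\nu)\mathcal H^{d-1}\llcorner(\partial^*E\cap\Omega)$.*

Thus the limit of the optimal controls is twice the curvature. The crystal is grown by running a curvature flow of its final shape backwards in time.

*Proof.* The control $u=0$ gives $J_\varepsilon=2|D|$ for every norm. So only controls with $\varepsilon^{-1}\|u\|^2\le C$ matter, and by Lemma 3.1 we may again take $\gamma_\varepsilon$ regular.

*Step 1: $J_0$ has a minimizer $E^*\subset W_R$.* Minimizers exist by compactness in $BV$. Let $\varrho:=\gamma^\circ(x)$ and define the Lipschitz field

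$$
Z:=\frac xR\ \text{ in }W_R,\qquad Z:=\frac{(2R/\varrho)^d-1}{2^d-1}\,\frac xR\ \text{ in }W_{2R}\setminus W_R,\qquad Z:=0\ \text{ elsewhere}.
$$

Then $\gamma^\circ(Z)\le1$, $\operatorname{div}Z=d/R$ in $W_R$, and $\operatorname{div}Z\ge-d/R$ everywhere. Hence every set $E$ satisfies

$$
P_\gamma(E)\ge\frac dR\big(|E\cap W_R|-|E\setminus W_R|\big). \tag{25}
$$

If $\lambda c_0d\ge R$, this gives $J_0(E)\ge2|D|=J_0(\emptyset)$. Otherwise apply (25) to $E\cup W_R$, and use $P_\gamma(W_R)=\frac dR|W_R|$ and the submodularity of $P_\gamma$. We get $P_\gamma(E\cap W_R)\le P_\gamma(E)+\frac dR|E\setminus W_R|$, and so $J_0(E\cap W_R)\le J_0(E)$.

*Step 2: the uncontrolled flow of $E^*$ disappears before time $T$.* By the assumption on $T$ there are $\eta>0$, $T'<T$ and a smooth decreasing function $a$ on $[0,T]$ with

$$
R<a(0)<2R-\eta,\qquad a(T')<0,\qquad a'+\frac{d-1}{a^++\eta}>0 .
$$

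Fix $R_1\in(R,a(0))$. The usual recovery construction [8] gives states $\tilde y_0$ with values in $[-1,1]$ and equal to $-1$ outside $W_{R_1}$, such that

$$
\tilde y_0\to2\cdot\mathbf 1_{E^*}-1\ \text{ in }L^2,\qquad\limsup\mathcal E_\varepsilon(\tilde y_0)\le c_0P_\gamma(E^*).
$$

We truncate them at $1-\varepsilon$, which adds at most $O(\varepsilon)$ to the energy. Let $\tilde y,\tilde w$ solve (4) with initial state $\tilde y_0$ and $u=0$.

Choose a smooth concave function $\omega$ with $\omega(s)=s$ for $s\le\eta/2$ and $\omega$ constant for $s\ge\eta$. With $q(s):=\tanh(s/\sqrt2)$ and now $\varrho:=\gamma_\varepsilon^\circ(x)$, put

$$
\bar y:=q\big(-\omega(\varrho-a(t))/\varepsilon\big).
$$

This function is constant near $\partial\Omega$. Its flux is $\bar z=-q'\omega'x/\varrho$, which has an integrable divergence because $d\ge2$. Using $q''=\psi'(q)=-\sqrt2qq'$ we compute

$$
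\varepsilon\partial_t\bar y-\operatorname{div}\bar z+\frac{\psi'(\bar y)}\varepsilon=q'\Big[\omega'\Big(a'+\frac{d-1}\varrho\Big)+\omega''-\frac{\sqrt2}\varepsilon\,q\,(1-\omega'^2)\Big].
$$

Where $\omega'\ne0$ we have $\varrho\le a+\eta$, so the first term in the bracket is at least $c\,\omega'$ with $c>0$. The last term is nonnegative. On a fixed neighborhood of $\{\omega'=1\}$ we have $c\,\omega'+\omega''\ge c/2$. Outside this neighborhood the last term is at least $c'/\varepsilon$. So the bracket is at least $c/2$ for small $\varepsilon$. Replacing $\partial_t$ by the difference quotient changes it by $O(\tau/\varepsilon)$, because $|q''|\le\sqrt2q'$.

Thus $\bar y$ is a supersolution in both settings, and $\bar y(0)\ge\tilde y_0$ for small $\varepsilon$. The comparison principle follows by testing with the positive part of the difference, using $\psi''\ge-1$ and $\tau<\varepsilon^2$. We compare first with the constants $\pm1$ and then with $\bar y$. This gives, with a new constant $c>0$,

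$$
0\le\tilde y+1\le C\exp(-c/\varepsilon)\qquad\text{for }t\ge T'. \tag{26}
$$

*Step 3: the upper bound.* By (22) with $\phi=1$,

$$
\varepsilon\|\dot{\tilde y}\|^2=\varepsilon^{-1}\|\tilde w\|^2\le c_0P_\gamma(E^*)+o(1).
$$

Let $\vartheta:[0,T]\to[0,1]$ be Lipschitz, equal to $1$ on $[0,T']$ and to $0$ near $T$. In the discrete case we evaluate it at the grid points. Put $\hat y:=-1+\vartheta(\tilde y+1)$. By the homogeneity of $A'$,

$$
\hat w:=\vartheta\tilde w+\varepsilon^{-1}\big(\psi'(\hat y)-\vartheta\psi'(\tilde y)\big)\in\partial\mathcal E_\varepsilon(\hat y).
$$

By (26), both $\|\hat w\|$ and $\varepsilon\|\dot{\hat y}\|$ are at most $\|\tilde w\|+o(\sqrt\varepsilon)$.

Now reverse time. In the continuous case put $y(t):=\hat y(T-t)$. In the discrete case put $y_j:=\hat y_{N+1-j}$, with $\hat y_{N+1}:=-1$. Then $y(0)=-1$. Also $y(T)\to2\cdot\mathbf 1_{E^*}-1$ in $L^2$, where in the discrete case we use $\|\tilde y_1-\tilde y_0\|^2\le C\tau/\varepsilon$. The state $y$ solves (4) with a control satisfying $\|u\|\le\varepsilon\|\dot{\hat y}\|+\|\hat w\|$. Hence $\varepsilon^{-1}\|u\|^2\le4c_0P_\gamma(E^*)+o(1)$, and

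$$
\limsup_{\varepsilon\to0}\ \inf J_\varepsilon\le J_0(E^*).
$$

*Step 4: the lower bound and the optimal evolution.* Let $(y_\varepsilon,u_\varepsilon)$ be as in the statement. Assumptions 1.1 hold. Take the limit constructed in the proof of Theorem 3.2, and write $\chi(T)=\mathbf 1_E$. By (20) and (22) with $\phi=1$,

$$
J_\varepsilon=\frac12\|y(T)-y_\Omega\|^2+2\lambda\,\mathcal E_\varepsilon(y(T))+\frac\lambda{2\varepsilon}\|\varepsilon\dot y-w\|^2+2\lambda\int_Q\Theta+o(1).
$$

Since $e\ge\gamma_\varepsilon(\nabla\Phi(y))$, the limit of $e(T)\,dx$ dominates $\mu^T:=c_0\gamma(\nu)\mathcal H^{d-1}\llcorner(\partial^*E\cap\Omega)$. So the first two terms have lower limit at least $J_0(E)$.

Comparing with Step 3, we see that $E$ minimizes $J_0$. As the argument applies to every subsequence, $\inf J_\varepsilon\to\min J_0$. The comparison also shows that

$$
e(T)\,dx\to\mu^T,\qquad\varepsilon^{-1}\|\varepsilon\dot y-w\|^2\to0,\qquad\int_Q\Theta\to0 .
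$$

The second limit gives $v=h$, that is, $g=2h$. It also gives $w\dot y-\varepsilon^{-1}w^2\to0$ in $L^1(Q)$. For nonnegative $\phi\in C_c^1((0,T]\times\Omega)$, (22) and (15) therefore yield

$$
\int\phi(T)\,d\mu^T\ge\int\big(\partial_t\phi-h\,n\cdot\nabla\phi+\phi h^2\big)\,dV .
$$

Under $t\mapsto T-t$ this becomes (iv) with $g=0$ and $\mathfrak d=0$. Property (iii) with $\mathbf g=2\mathbf h$ becomes (iii) with $\mathbf g=0$, and (ii) is unchanged. ∎

**Remark 4.2.** Theorem 3.2 describes the limit inside $\Omega$ and gives no contact angle condition. We do not claim that the limit is unique or has multiplicity one. Outside the setting of Theorem 4.1 we have only the lower bound for the optimal values stated at the beginning of this section. The quartic form of $\psi$ enters the proof of (9), and the symmetry $\gamma(-p)=\gamma(p)$ enters Lemma 2.3(b) and (16). Other potentials and non-symmetric Wulff shapes are not covered.
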